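# A short proof of convexity of the $\mathcal H_2$ and $\mathcal H_\infty$ diagonal control problems for positive systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider linear systems with a Metzler dynamic matrix, nonnegative input and output matrices, and a constant design parameter that enters linearly on the diagonal of the dynamic matrix. Dhingra, Colombino, and Jovanović showed that the squared $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm are convex on the set of stabilizing parameters. We give a short, self-contained proof. A single chain of inequalities bounds the complex response of an interpolated system by the steady states of the two systems being interpolated. Convexity of the stabilizing set and of both performance metrics follows by substitution. The proof does not use the Trotter formula, Perron–Frobenius theory, the KYP lemma, or the fact that the gain of a positive system peaks at zero frequency.

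## I. INTRODUCTION

Structured control problems are rarely convex in the variables that the designer wants to constrain. Positive systems with diagonal actuation are an exception. In [1, Propositions 4 and 6], and again in [2], the authors prove that the squared $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm of such a system are convex in the design parameter. Convex constraints and penalties can therefore be placed directly on drug doses or on leader weights in a network.

This theorem builds on several earlier results. In [3], the Trotter formula and a theorem of Kingman [4] are used to show that the dominant eigenvalue of a Metzler matrix is convex in the diagonal. In [5], convexity in the diagonal is established for the entries of the matrix exponential, and in [6] convexity of the state is obtained through a logarithmic change of coordinates. In [7], it is shown that the $\mathcal H_\infty$ norm of a positive system is attained at zero frequency. The proof in [1] combines [5] and [7] with the Perron theorem, and convexity of the stabilizing set comes from [3].

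In this paper, we replace these ingredients with one elementary lemma. Its proof examines one row of a linear equation and applies the inequality of arithmetic and geometric means (AM–GM). Since the lemma allows complex frequencies and assumes stability only at the endpoints of a segment, it covers stability, the Lyapunov equation, and the frequency response at once.

Section II states the problem and reviews earlier arguments. Section III contains the proof. Section IV illustrates its key step, and Section V concludes.

### Notation

Inequalities between vectors or matrices are elementwise, as are the modulus $|\xi|$ and the expression $p^{1-\theta}q^\theta$. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $\bar\sigma$ for the largest singular value, and $\mathrm j$ for the imaginary unit. The Kronecker product is $\otimes$, and $\operatorname{vec}$ stacks the columns of a matrix.

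## II. PROBLEM FORMULATION

### A. Background material

*Definition 1:* A real square matrix is *Metzler* if its off-diagonal entries are nonnegative. It is *Hurwitz* if all of its eigenvalues have negative real parts.

We need only one standard fact about such matrices.

*Lemma 1:* If $M$ is Metzler and Hurwitz and $b>0$, then $-M^{-1}b>0$.

*Proof:* Choose $\alpha>0$ with $M+\alpha I\ge0$. The power series of the exponential gives $e^{Mt}=e^{-\alpha t}e^{(M+\alpha I)t}\ge e^{-\alpha t}I$ for $t\ge0$. Hence $-M^{-1}b=\int_0^\infty e^{Mt}b\,dt\ge b/\alpha>0$. ■

### B. $\mathcal H_2$ and $\mathcal H_\infty$ optimal control problems

Consider the system

$$\dot x=(A+K(u))\,x+Bd,\qquad z=Cx, \tag{1}$$

with state $x(t)\in\mathbb R^n$ and constant parameter $u\in\mathbb R^m$.

*Assumption 1:* The matrix $A$ is Metzler, $B$ and $C$ are nonnegative, and $K(u)$ is diagonal and linear in $u$.

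This includes the positive matrices $B$ and $C$ of [1]. No connectivity is assumed.

Let $\mathcal S$ be the set of $u$ for which $A+K(u)$ is Hurwitz. For $u\in\mathcal S$, define $G_u(s):=C(sI-A-K(u))^{-1}B$, and let $X(u)$ be the solution of

$$(A+K(u))X+X(A+K(u))^T+BB^T=0. \tag{2}$$

The squared $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm of (1) are

$$J_2(u)=\operatorname{trace}\big(C^TC\,X(u)\big),\qquad J_\infty(u)=\sup_{\omega\in\mathbb R}\bar\sigma\big(G_u(\mathrm j\omega)\big).$$

The main theorem of [1] states that, under Assumption 1, the problem

$$\underset{u\in\mathcal S}{\text{minimize}}\quad J(u)+g(u) \tag{3}$$

is convex for $J=J_2$ or $J=J_\infty$ and any convex $g$. We prove it by showing that $\mathcal S$ is a convex set and that $J_2$ and $J_\infty$ are convex on $\mathcal S$.

### C. Earlier arguments

The shortest earlier route that we know uses the device of [3]. By the Trotter formula,

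$$e^{(A+K(u))t}=\lim_{k\to\infty}\big(e^{At/k}e^{K(u)t/k}\big)^k,$$

each entry of the exponential is a limit of nonnegative combinations of exponentials of linear functions of $u$, and is therefore convex. One then integrates over time. For $J_\infty$, one must also reduce to $\omega=0$ and use monotonicity of $\bar\sigma$ on nonnegative matrices.

The work closest to our proof is [6] and [8]. In [8], the authors characterize norm bounds by positive certificate vectors and pass to logarithmic variables, which yields geometric programs. They use a different parametrization of the diagonal, but their certificates could be adapted to (3). That route requires the certificate characterizations, and the one for $\mathcal H_\infty$ again rests on [7] and the Perron–Frobenius theorem.

The individual devices below are not new. Geometric means of positive vectors are classical in Perron–Frobenius theory [9], [10], and they correspond to averaging in the logarithmic coordinates of [6], [8]. Selecting the coordinate with the largest ratio is the weighted form of Gershgorin's argument. The Kronecker form of (2) is used for positive systems in [8, Proposition 3.4]. Convexity of the entries of an inverse M-matrix in the diagonal is also known; see [11, Lemma 2] for the irreducible case. Our contribution is to combine these devices in a single estimate from which the whole theorem follows.

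## III. OPTIMAL CONTROL

### A. A comparison lemma and the stabilizing set

*Lemma 2:* Let $M_0$ and $M_1$ be Hurwitz Metzler matrices with the same off-diagonal entries, and let $M:=(1-\theta)M_0+\theta M_1$ with $0<\theta<1$. Suppose that a complex number $s$, a complex vector $\xi$, and a real vector $b$ satisfy

$$\operatorname{Re}s\ge0,\qquad |(sI-M)\xi|\le b.$$

Then $p:=-M_0^{-1}b$ and $q:=-M_1^{-1}b$ are nonnegative, and

$$|\xi|\;\le\;p^{1-\theta}q^{\theta}\;\le\;(1-\theta)p+\theta q. \tag{4}$$

*Proof:* Let $\beta:=(sI-M)\xi$. We may assume that $|\beta|<b$, since the general case follows by using $b+\varepsilon\mathbf 1$ and letting $\varepsilon\downarrow0$. By Lemma 1, the vectors $p$, $q$, and $r:=p^{1-\theta}q^\theta$ are then positive.

Choose $i$ to maximize $|\xi_i|/r_i$, so that $|\xi_k|r_i\le|\xi_i|r_k$ for all $k$. Suppose that $|\xi_i|>r_i$. Dividing the $i$th row of $s\xi=M\xi+\beta$ by $\xi_i$ and taking real parts gives

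$$
\begin{aligned}
0\le\operatorname{Re}s
&\le M_{ii}+\sum_{k\ne i}M_{ik}\frac{|\xi_k|}{|\xi_i|}+\frac{|\beta_i|}{|\xi_i|}\\
&< M_{ii}+\sum_{k\ne i}M_{ik}\frac{r_k}{r_i}+\frac{b_i}{r_i}\\
&\le(1-\theta)\,\frac{(M_0p+b)_i}{p_i}+\theta\,\frac{(M_1q+b)_i}{q_i}=0.
\end{aligned}\tag{5}
$$

The last inequality uses $M_{ii}=(1-\theta)(M_0)_{ii}+\theta(M_1)_{ii}$ and AM–GM in the forms

$$\frac{r_k}{r_i}\le(1-\theta)\frac{p_k}{p_i}+\theta\frac{q_k}{q_i},\qquad \frac1{r_i}\le\frac{1-\theta}{p_i}+\frac{\theta}{q_i}.$$

Since (5) is a contradiction, $|\xi|\le r$. The second inequality in (4) is AM–GM. ■

In the three proofs below, we fix $u^0,u^1\in\mathcal S$ and $0<\theta<1$, and set

$$u^\theta:=(1-\theta)u^0+\theta u^1,\qquad M_0:=A+K(u^0),\qquad M_1:=A+K(u^1).$$

Under Assumption 1, these matrices satisfy the hypotheses of Lemma 2, and $M=A+K(u^\theta)$.

*Proposition 3:* Under Assumption 1, the set $\mathcal S$ is convex.

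*Proof:* If $M\xi=s\xi$ with $\operatorname{Re}s\ge0$, then Lemma 2 with $b=0$ gives $\xi=0$. Thus $M$ is Hurwitz. ■

### B. $\mathcal H_2$ optimal control

*Proposition 4:* Under Assumption 1, $J_2$ is convex on $\mathcal S$.

*Proof:* For a square matrix $N$, let $\widehat N:=I\otimes N+N\otimes I$. This map is linear, and $\operatorname{vec}(NX+XN^T)=\widehat N\operatorname{vec}X$. Each off-diagonal entry of $\widehat N$ is zero or an off-diagonal entry of $N$. Each eigenvalue of $\widehat N$ is a sum of two eigenvalues of $N$ [12, Theorem 4.4.5]. Hence Lemma 2 applies to $\widehat M_0$, $\widehat M_1$, and $\widehat M$.

Take $s=0$, $\xi=\operatorname{vec}X(u^\theta)$, and $b=\operatorname{vec}(BB^T)\ge0$. By (2), we have $-\widehat M\xi=b$, $p=\operatorname{vec}X(u^0)$, and $q=\operatorname{vec}X(u^1)$. Therefore (4) yields, elementwise,

$$X(u^\theta)\le(1-\theta)X(u^0)+\theta X(u^1).$$

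Taking the trace inner product with $C^TC\ge0$ proves the claim. ■

### C. $\mathcal H_\infty$ optimal control

*Proposition 5:* Under Assumption 1, $J_\infty$ is convex on $\mathcal S$.

*Proof:* Let $\omega\in\mathbb R$ and let $v$ be a complex unit vector. Apply Lemma 2 with $s=\mathrm j\omega$, $\xi=(\mathrm j\omega I-M)^{-1}Bv$, and $b=B|v|\ge|Bv|$. Since $C\ge0$,

$$|G_{u^\theta}(\mathrm j\omega)v|\le C|\xi|\le(1-\theta)Cp+\theta Cq=(1-\theta)\,G_{u^0}(0)|v|+\theta\,G_{u^1}(0)|v|.$$

The vector $|v|$ also has unit length, so taking norms gives

$$\|G_{u^\theta}(\mathrm j\omega)v\|\le(1-\theta)J_\infty(u^0)+\theta J_\infty(u^1).$$

Taking the supremum over $\omega$ and $v$ proves the claim. ■

Propositions 3–5 establish that problem (3) is convex.

*Remark 1:* The $\mathcal H_2$ norm itself, and not only its square, is convex. To see this, keep the geometric mean in (4). Hölder's inequality gives $c^T(p^{1-\theta}q^\theta)\le(c^Tp)^{1-\theta}(c^Tq)^\theta$ for $c\ge0$. With $c=\operatorname{vec}(C^TC)$ in the proof of Proposition 4,

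$$J_2(u^\theta)\le J_2(u^0)^{1-\theta}J_2(u^1)^\theta.$$

Now take square roots and apply AM–GM.

*Remark 2:* Two of the results cited in [1] follow from the proofs above. Taking $u^0=u^1$ in the proof of Proposition 5 gives $J_\infty(u)=\bar\sigma(G_u(0))$, as in [7]. Next, let $M_0$ and $M_1$ be any Metzler matrices with the same off-diagonal entries, and let $\lambda_0$ and $\lambda_1$ be the largest real parts of their eigenvalues. Applying the proof of Proposition 3 to $M_0-(\lambda_0+\varepsilon)I$ and $M_1-(\lambda_1+\varepsilon)I$, and letting $\varepsilon\downarrow0$, gives the theorem of [3].

## IV. EXAMPLE

The last inequality in (5) says that the geometric mean satisfies $Mr+b\le0$. A two-state example shows that the arithmetic mean cannot serve in its place. Let

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad K(u)=-\operatorname{diag}(u),\qquad b=\begin{bmatrix}1\\0\end{bmatrix},$$

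with $u^0=(2,2)$, $u^1=(1/2,4)$, and $\theta=1/2$. The steady states at the endpoints are $p=(2/3,1/3)$ and $q=(4,1)$.

For $a=(p+q)/2$, we obtain $Ma+b=(-5/4,\,1/3)$, which has a positive entry. For $r=(\sqrt{8/3},\sqrt{1/3})$, we obtain $Mr+b\approx(-0.46,\,-0.10)$. The steady state at the midpoint is $(12/11,\,4/11)$, which lies below $r\approx(1.63,\,0.58)$, in agreement with (4).

## V. CONCLUDING REMARKS

For positive systems with a constant parameter that enters linearly on the diagonal, we have derived convexity of the stabilizing set, the squared $\mathcal H_2$ norm, and the $\mathcal H_\infty$ norm from the chain (5). The three conclusions correspond to three choices of $\xi$: an eigenvector, the Gramian, and the frequency response. Beyond basic linear algebra, the proof uses only Lemma 1 and AM–GM.

The argument is static, so it does not address the time-varying inputs treated in [5], [6]. The gradient formulas and the differentiability result of [1] are separate from the convexity theorem and are not reproved here.
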